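# The Exact Cost of Restricting Partial Broadcast in Pubsub Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Manolios proved that Floodsub is a simulation refinement of a broadcast specification, after adding a transition that may deliver a message to an arbitrary set of peers. We determine how far any protocol can restrict this transition. We study one message and $n$ potential subscribers in a failure-free asynchronous network with at most $c$ subscription changes, each taking effect in one step. The receivers must differ in at most $k\le n-2$ peers from the subscribers at some instant after publication. For $c\ge 2k+1$, the optimal deterministic worst-case number of packets is exactly

$$(n-k-2)\left\lfloor \frac{c}{k+1}\right\rfloor+c-k+1 .$$

Atomic broadcast therefore costs $(n-1)c+1$ packets. The lower bound comes from an adversary that runs Belady's paging rule against the protocol. If correctness must be shown by simulation, extra communication does not help: the least achievable $k$ is $\min(c,n-1)$. On sufficiently connected overlays of degree at most $n-c$, Floodsub with its original refinement map achieves $k=c$, and no equally local protocol does better under simulation.

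## 1 Introduction

A publish/subscribe (*pubsub*) system carries each message to the peers that subscribe to its topic. The simplest specification does this in one transition. A peer-to-peer implementation needs many transitions, and subscriptions may change in the meantime.

Kumar and Manolios [1] meet this difficulty in their mechanized proof that Floodnet, a model of Floodsub, is a simulation refinement of the specification Broadcastnet. The atomic transition `broadcast` cannot match all of Floodnet's behavior. They therefore add `broadcast-partial`, which puts no condition on the receivers. They also propose continuing the chain of refinements towards Gossipsub.

Could a better refinement map, or a better protocol, justify a stronger specification? To make this precise, we allow a partial broadcast to be wrong about at most $k$ peers. We then ask what is possible with $n$ peers and at most $c$ subscription changes. As in [1], a change takes one step and is immediately visible to the specification. Peers do not fail, and we follow a single message.

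Our contributions are as follows.

1. For trace refinement, we find the exact packet complexity for all $c$ and all $k\le n-2$. Once $c\ge 2k+1$, each further $k+1$ changes cost exactly $n-1$ packets. The lower bound extends to models such as Floodnet, in which one step depends on several peers.
2. For simulation refinement, we show that every message-passing protocol needs $k\ge\min(c,n-1)$, whatever its cost and refinement map. This bound is attained. Trace refinement can thus reach $k=0$ where simulation is no better than a single pass over the peers.
3. On a fixed overlay of degree at most $n-c$ whose subscribers stay connected to the publisher after $c$ deletions, we sharpen the theorem of [1] to $k=c$. We show that this is optimal.

**Paper Outline.** Section 2 gives the models. Section 3 defines refinement and states the theorems, and Section 4 proves them. Section 5 covers earlier work, and Section 6 lists open questions.

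## 2 Model Descriptions

There is one topic, one message $m$, a publisher $0$, and a fixed set $P=\{1,\dots,n\}$ of other peers. A *flip* of $p\in P$ subscribes $p$ if it is unsubscribed, and unsubscribes it otherwise. Our lower bounds need no other kind of churn. Our upper bounds are claimed for this setting only.

### 2.1 Broadcastnet with bounded error

A state of the specification $B_k$ is a pair $(S,R)$. Here $S\subseteq P$ is the set of subscribers. The component $R$ is $\bot$ before the broadcast, and afterwards is the set of receivers in $P$. The publisher always records its own message. The transitions are skips, flips, and

$$(S,\bot)\to(S,R)\qquad\text{whenever } |R\triangle S|\le k .$$

So $B_0$ has only the atomic `broadcast`, while $B_n$ allows any set of receivers in $P$, as `broadcast-partial` does.

### 2.2 Local protocols

A *protocol* is a labelled transition system with an initial state, in which a state and a label determine at most one successor. Each state has a set $\mathrm{subs}\subseteq P$ of subscribers and a set $\mathrm{seen}\subseteq P$ of peers that have recorded $m$. There are three kinds of steps.

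- The step $\mathrm{flip}_p$ is always enabled and toggles $p$ in $\mathrm{subs}$. No other step changes $\mathrm{subs}$.
- The step $\mathrm{pub}$ publishes $m$. It is enabled until it is taken, and never again.
- All other steps are *work* steps.

Each non-flip label $e$ has a *view* $V(e)\subseteq P$, with $V(\mathrm{pub})=\emptyset$. Taking $e$ counts as one *look* at each peer of $V(e)$. The protocol is *$d$-local* if all views have size at most $d$ and the following hold.

- **(L1)** Two flips lead to the same state in either order.
- **(L2)** A flip never disables a non-flip step. If $e$ is enabled and $p\notin V(e)$, then $e$ and $\mathrm{flip}_p$ lead to the same state in either order.

A *run* is a finite sequence of steps from the initial state. We write $\mathrm{subs}(\alpha)$ and $\mathrm{seen}(\alpha)$ for the sets at the end of a run $\alpha$. A *$c$-run* has at most $c$ flips, including any before $\mathrm{pub}$. A run is *quiet* if it contains $\mathrm{pub}$ and no work step is enabled at its end.

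Whenever we consider a protocol under $c$ flips, we assume weak termination:

- **(T)** Every $c$-run containing $\mathrm{pub}$ can be extended by work steps to a quiet run.

### 2.3 Packet protocols

In a *packet protocol*, the peers are deterministic event-driven machines. All pairs are joined by reliable asynchronous FIFO channels, which are initially empty. When a peer publishes, flips or receives a packet, it may update its state and send packets of any size. A peer of $P$ cannot record $m$ before it has received a packet. The protocol may depend on $n$, $c$, $k$ and the initial subscribers.

A work step is the receipt of a packet. Its view is $\{p\}$ if the receiver is $p\in P$, and is empty if the receiver is the publisher. Enabled events at different peers commute, so packet protocols are 1-local. The *cost* under $c$ flips is the supremum, over $c$-runs, of the number of packets received.

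### 2.4 Floodnet

We consider Floodnet on a fixed undirected overlay of maximum degree $\Delta$, ignoring skips and reading lists as sets. Each peer has a table `nsubs` of its subscribing neighbors, which is initially accurate.

Publication makes $m$ pending at the publisher. A forward step moves $m$ from a peer's pending set to its seen set. It also makes $m$ pending at each peer in that peer's table that does not already have it. The code for subscription changes is omitted in [1]. Following the description there, we let a flip update the peer and its neighbors' tables in one step.

Flips do not touch pending or seen sets, and a forward step reads only the forwarder's table. Each peer forwards at most once. Hence Floodnet satisfies (T) and is $\Delta$-local, the view of a forward step being the forwarder's neighbors in $P$.

## 3 Correctness and the Refinement Theorems

We use two notions of correctness. In both, flips are visible, the abstract broadcast cannot precede publication, and abstract and concrete receivers agree when the network is quiet. The refinement map `f2b` of [1] has these properties. It preserves subscriptions and hides $m$ while $m$ is pending anywhere.

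The weaker notion lets us place the abstract broadcast with hindsight.

**Definition 1.** A protocol *trace-refines $B_k$ under $c$ flips* if every quiet $c$-run $\alpha$, with $R=\mathrm{seen}(\alpha)$, satisfies:

- **(R1)** every quiet prefix of $\alpha$ has seen set $R$;
- **(R2)** some prefix $\beta$ of $\alpha$ containing $\mathrm{pub}$ has $|R\triangle\mathrm{subs}(\beta)|\le k$.

Given $R$, we call a peer *wrong* in a state if it lies in $R\triangle\mathrm{subs}$, and *right* otherwise.

As an example, consider the *one-pass protocol*. A token carrying $m$ visits $1,\dots,n$ in order, and each peer records $m$ if it subscribes when visited. Figure 1 shows two runs that end in the same state, with $R=\{1,2\}$. An atomic broadcast explains the left run. In the right run, one flip has been moved earlier, and some peer is wrong at every instant.

| Step | Subscribers | Step | Subscribers |
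|---|---|---|---|
| pub | {1} | pub | {1} |
| visit 1 | {1} | visit 1 | {1} |
| flip 2 | {1,2} | flip 1 | ∅ |
| visit 2 | {1,2} | flip 2 | {2} |
| flip 1 | {2} | visit 2 | {2} |

*Figure 1: Two runs with $n=c=2$ that no peer can tell apart.*

A simulation must place the broadcast without hindsight. We allow it to consult the whole history.

**Definition 2.** A protocol *simulation-refines $B_k$ under $c$ flips* if some function $f$ from $c$-runs to $\{\bot\}\cup 2^P$ satisfies:

- **(S1)** $f(\alpha)=\bot$ if $\alpha$ has no $\mathrm{pub}$, and $f(\alpha)=\mathrm{seen}(\alpha)$ if $\alpha$ is quiet;
- **(S2)** if $f(\alpha)\neq\bot$, then $f(\alpha a)=f(\alpha)$;
- **(S3)** if $f(\alpha)=\bot$ and $f(\alpha a)=R\ne\bot$, then $a$ is not a flip and $|R\triangle \mathrm{subs}(\alpha a)|\le k$.

For refinement *with skipping*, (S3) is weakened. The step $a$ may be a flip, and $R$ must be within distance $k$ of $\mathrm{subs}(\alpha)$ or of $\mathrm{subs}(\alpha a)$.

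A well-founded simulation as in [1], for any refinement map with the three properties above, yields such an $f$: take the second component of the abstract state. Skipping [2] also allows one concrete flip to be matched by a flip and a broadcast, in either order.

**Theorem 1 (Exact cost).** Let $0\le k\le n-2$ and $c\ge0$. For the worst initial set of subscribers, the least cost of a packet protocol that trace-refines $B_k$ under $c$ flips is

$$\begin{cases} n-k+\lfloor c/2\rfloor & \text{if } c\le 2k+1,\\[2pt] (n-k-2)\lfloor c/(k+1)\rfloor+c-k+1 & \text{if } c\ge 2k+1.\end{cases}$$

In the second case, this is the least cost for every initial set.

**Theorem 2 (Local protocols).** Let $c>k$ and $n\ge k+d+1$. Every $d$-local protocol that trace-refines $B_k$ under $c$ flips has a $c$-run with at least

$$(n-k-d-1)\lfloor c/(k+1)\rfloor+c-k+d$$

looks.

In particular, suppose a $d$-local protocol makes a bounded number of looks however many flips occur, as Floodnet does. Then it can trace-refine $B_k$ for all $c$ only if $k\ge n-d$.

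**Theorem 3 (Simulation).** If a $d$-local protocol simulation-refines $B_k$ under $c\ge1$ flips, then $k\ge\min(c,n-d)$. If it does so with skipping, then $k\ge\min(c-1,n-d)$. For $d=1$, packet protocols of cost at most $n$ attain both bounds.

**Theorem 4 (Floodnet).** Let $c\ge1$. Suppose the subgraph induced by the publisher and the initial subscribers stays connected whenever at most $c$ peers of $P$ are deleted. Then Floodnet simulation-refines $B_c$ under $c$ flips, via `f2b`. If also $n\ge c+\Delta$, no $\Delta$-local protocol simulation-refines $B_{c-1}$ under $c$ flips.

## 4 Proof Organization

Write $h=k+1$. The argument has four stages.

- **Paging.** We maintain $h$ peers that the protocol is not looking at, and bound how often they must be replaced.
- **The adversary.** We spend at most one flip on each chosen peer, then reorder the run so that $h$ peers are wrong at all times.
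- **Matching protocols.** A token on a ring meets the resulting bounds.
- **Simulations.** Commuting steps force the abstract broadcast back to before publication.

### 4.1 Paging

Let $n\ge h+d$, and let $V_0=\emptyset,V_1,\dots,V_T$ be subsets of $P$ of size at most $d$. Let $\mathrm{next}_t(p)$ be the least $u>t$ with $p\in V_u$, or $\infty$ if there is none.

We define sets $H_t\subseteq P\setminus V_t$ of size $h$, starting from $H_{-1}=\emptyset$. At time $t$:

1. Remove the *faults* $F_t=H_{t-1}\cap V_t$ from $H_{t-1}$.
2. Bring the size up to $h$ by *picking* those candidates in $P\setminus(V_t\cup H_{t-1})$ with the largest $\mathrm{next}_t$. Break ties by peer number.

This is Belady's rule [3], with $H_t$ as the pages outside the cache. A pick *ends* when its peer next faults. The total number of picks is $N=h+\sum_t|F_t|$.

The picks depend on the future, but the faults do not. This property of Belady's rule is classical [4], and we prove the form we need.

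**Lemma 1.** $F_0,\dots,F_u$ depend only on $V_0,\dots,V_u$.

*Proof.* Compare the computation on the whole sequence with the one on its truncation at $u$. Call a peer *near at $t$* if it lies in one of $V_{t+1},\dots,V_u$. We show by induction on $t\le u$ that the two sets $H_t$ have the same near members. This is trivial for $t=-1$.

Every peer of $V_t$ is near at $t-1$, so the two sets $F_t$ agree. A peer outside $V_t$ is near at $t-1$ exactly when it is near at $t$. Hence the two sets $H_{t-1}\setminus V_t$ have the same size and the same near members, and so do the two sets of candidates. Both computations prefer every candidate that is not near to every near one, and they rank the near ones identically. So they pick the same near peers. ∎

**Lemma 2.** If $N>b\ge h$, then

$$\sum_t|V_t|\ge(n-h-d)\lfloor b/h\rfloor+b-k+d .$$

*Proof.* Call a look a *hit* if it is not a fault. There are $N-h\ge b-k$ faults, so it suffices to find $(n-h-d)q+d$ hits, where $q=\lfloor b/h\rfloor$.

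List the picks in order of time. For $0\le j\le q$, let $u_j$ be the time of pick number $jh+1$. This pick exists because $qh+1\le N$.

Fix $j<q$. At least $h+1$ picks are made during $[u_j,u_{j+1}]$, and only $h$ picks are open after time $u_{j+1}$. So one of them has ended by then. Let $t$ be the latest time at which a pick is made that ends by $u_{j+1}$, and let $p$ be its peer. Then $u_j\le t<u_{j+1}$.

Every $p'\in P\setminus(V_t\cup H_t)$ was a candidate at time $t$ and was passed over. Therefore

$$\mathrm{next}_t(p')\le\mathrm{next}_t(p)\le u_{j+1}.$$

The look at $p'$ at time $\mathrm{next}_t(p')$ is a hit. Otherwise $p'$ would have been picked after $t$, and that pick would have ended by $u_{j+1}$, contrary to the choice of $t$.

Thus $(u_j,u_{j+1}]$ contains at least $n-h-|V_t|\ge n-h-d$ hits. The only picks before $u_1$ are made at time $0$. So for $j=0$ we have $t=0$, and the count is at least $n-h$. Summing over these $q$ disjoint intervals gives the claim. ∎

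### 4.2 The adversary

Fix a $d$-local protocol that trace-refines $B_k$ under $c$ flips, with $n\ge h+d$. Fix a limit $b$ with $h\le b\le c+h$.

The adversary first takes $e_0=\mathrm{pub}$. While the run is not quiet, it does the following for $t=1,2,\dots$

1. Select an enabled work step $e_t$ and put $V_t=V(e_t)$. Compute $F_t$, which is well defined by Lemma 1.
2. If $h+|F_1|+\dots+|F_t|>b$, take $e_t$ and stop. We call this *overflow*.
3. Otherwise flip every peer of $F_t$ and then take $e_t$, which is still enabled by (L2).

At most $b-h\le c$ flips occur. To select work steps, the adversary follows a completion given by (T), and changes completion only after an iteration with flips. It therefore stops.

Suppose it stops without overflow, at a quiet run $\alpha$ with non-flip steps $e_0,\dots,e_T$. Put $R=\mathrm{seen}(\alpha)$, and compute the $N\le b$ picks for $V_0,\dots,V_T$. Call a pick *free* if it is made at time $0$ and its peer is initially wrong and is never looked at in $\alpha$.

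**Lemma 3.** More than $c$ picks are not free.

*Proof.* Suppose not. Extend $\alpha$ to $\alpha'$ by flipping each peer of $H_T$ that is right at the end of $\alpha$. Assign each flip in $F_t$ to the pick that ends at that fault. Assign each new flip to its peer's open pick.

No pick receives two flips, and free picks receive none. So $\alpha'$ is a $c$-run. By (T), there are work steps $\gamma$ such that $\alpha'\gamma$ is quiet. By (R1), $\mathrm{seen}(\alpha'\gamma)=R$.

We now reorder $\alpha'$. Consider a pick of $p$ made at time $a$ and ending at time $z$, with $z=T+1$ if it never ends. Then $p\notin V_t$ for $a\le t<z$. Its flip, if it has one, lies after $e_{z-1}$ and before any later non-flip step. The flips of earlier picks of $p$ lie before $e_{a-1}$, and those of later picks lie after $e_z$. There are three cases.

- The flip makes $p$ wrong. Move it to just before $e_a$, which preserves the final state by (L1) and (L2).
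- The flip makes $p$ right. Leave it where it is.
- The pick has no flip. Then $z=T+1$, and $p$ is already wrong from $e_a$ onwards.

These moves preserve the order of each peer's own flips. In every case, $p$ is now wrong at each of $e_a,\dots,e_{z-1}$. Hence all $h$ peers of $H_t$ are wrong at $e_t$, for every $t$.

It remains to handle the states between $e_{t-1}$ and $e_t$. The flips moved here belong to peers outside $V_t$ and make them wrong. The flips left here belong to peers in $V_t$ and make them right. All these peers are distinct, so by (L1) we may put the moved flips first. The number of wrong peers then rises and afterwards falls. It is at least $h$ at both ends, and therefore throughout.

No flip remains after $e_T$, because each flip there made a peer wrong and was moved.

Call the reordered run $\beta$. It ends in the same state as $\alpha'$, so $\beta\gamma$ is a quiet $c$-run with seen set $R$. From publication onwards, it always has at least $k+1$ wrong peers. This contradicts (R2). ∎

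**Proof of Theorem 2.** Take $b=c$. Without overflow there would be at most $c$ picks, contrary to Lemma 3. So overflow occurs, and Lemma 2 gives the bound. ∎

**Proof of the lower bounds in Theorem 1.** Each packet accounts for at most one look. So for $c\ge2k+1$, the bound is Theorem 2 with $d=1$.

For $c\le 2k+1$, let every peer subscribe initially. A cost of at least $n$ satisfies the bound, so suppose the cost is $n-x$ with $x\ge1$. We must show that $x\le k-\lfloor c/2\rfloor$.

In every $c$-run, at least $x$ peers are never looked at. Such peers do not record $m$, so they are initially wrong. A quiet run without flips gives $x\le k$. If $c+x\le k$, we are done.

Otherwise run the adversary with $b=c+x$. Peers that are never looked at are picked first at time $0$. So without overflow there would be at least $x$ free picks and at most $c$ others, contrary to Lemma 3. Overflow therefore occurs, and Lemma 2 gives

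$$n-x\ge(n-k-2)+(c+x)-k+1 .$$

Hence $2x\le2k+1-c$, which gives $x\le k-\lfloor c/2\rfloor$. ∎

### 4.3 Matching protocols

**Proof of the upper bounds in Theorem 1.** Both protocols below send one token carrying $m$ on a fixed number of visits, and flips send nothing. So (T) and (R1) hold, and only (R2) needs proof.

*The case $c\le2k+1$.* Stop the one-pass protocol after $n-k+\lfloor c/2\rfloor$ visits. A visited peer that is wrong at publication flips between publication and its visit. A visited peer that is wrong at the final visit flips after its own visit. No flip is counted twice. So at one of these two instants, at most $\lfloor c/2\rfloor$ visited peers are wrong. The unvisited peers add at most $k-\lfloor c/2\rfloor$.

*The case $c\ge 2k+1$.* Write $c=qh+r$ with $0\le r\le k$. The claimed cost is

$$W=(n-1)q+1-(k-r).$$

Either $q\ge2$, or $q=1$ and $r=k$. In both cases $W\ge n$. The token makes $W$ visits around a ring. All flags are initially false.

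```
on pub:          send token(1, 0, true) to peer 1
on flip at p:    dirty[p] := true

on token(i, count, live) at p:
  if live:
    bit[p] := (p subscribes now)
    if i > 1 and dirty[p]:  count := count + 1    ;; a report
    if i > 1 and (n-1) divides (i-1):             ;; a window ends
      if count <= k then live := false else count := 0
  dirty[p] := false
  if i > W - n and bit[p]:  record m              ;; last visit to p
  if i < W:  send token(i+1, count, live) to peer (p mod n) + 1
```

The receivers $R$ are the peers whose final `bit` is true. Distinct reports are caused by distinct flips.

Put $v_j=1+j(n-1)$. *Window $j$* consists of the visits $v_j+1,\dots,v_{j+1}$. Together with visit $v_j$, a complete window visits each peer exactly once. A peer that is visited by a live token in window $j$ and makes no report has not flipped since before visit $v_j$. The bit it stores is therefore its subscription status at visit $v_j$.

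Suppose the token ceases to be live at the end of window $j$. The final bits are those stored at visits $v_j,\dots,v_{j+1}$. At visit $v_j$, only the peers that report in this window can be wrong, and there are at most $k$ of them.

Otherwise, each of the windows $0,\dots,q-2$ has at least $h$ reports. Window $q-1$ is cut short by $k-r$ visits. There are two cases.

- Window $q-1$ has at most $r$ reports. At visit $v_{q-1}$, only these reporters and the $k-r$ omitted peers can be wrong. That is at most $k$ peers.
- Window $q-1$ has at least $r+1$ reports. Then the reports account for at least $(q-1)h+r+1=c-k$ flips. A peer that is wrong at visit $W$ has flipped since its last visit, and that flip was not reported. There are at most $k$ such peers.

So (R2) holds in every case. ∎

**Remark.** The protocol needs neither knowledge of $c$ nor a complete network, at a small extra cost. Remove the cap $W$ and circulate the token until it ceases to be live. Let peers record $m$ according to their bits at that visit and the next $n-1$ visits. In a $c$-run, at most $q$ windows have more than $k$ reports. So there are at most $(n-1)(q+2)+1$ visits, which is less than $W+3n$ when $c\ge2k+1$. On any connected overlay, number the peers in depth-first order and route the token around a spanning tree. This uses at most $2n$ packets per lap. Hence for $k\le n-2$ and $c\ge2k+1$, the complexity is $\Theta(nc/(k+1))$ on every connected overlay.

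### 4.4 Simulations

**Proof of Theorem 3.** Let $f$ be as in Definition 2. Suppose for a contradiction that $h\le\min(c,n-d)$, or, with skipping, that $h\le\min(c-1,n-d)$.

Take a quiet run $e_0\cdots e_T$ without flips, with $e_0=\mathrm{pub}$, and let $R$ be its seen set. Write $\alpha_t=e_0\cdots e_{t-1}$, so that $\alpha_0$ is empty. Let $D$ be the set of initially wrong peers. Either form of (S3) gives $|D|\le k$.

Call $X\subseteq P\setminus D$ a *spoiler* if $|X|=h-|D|$. We also write $X$ for the sequence of its flips in increasing order. After $\alpha_tX$, exactly $h$ peers are wrong. Since $h\le n-d$, each view is disjoint from some spoiler.

*Transfer rule.* Let $\beta$ and $\beta'$ be $c$-runs that contain $\mathrm{pub}$ and end in the same state, with $f(\beta)=R$. Let $\delta$ be a prefix of $\beta'$ such that at least $h$ peers are wrong in every state from the end of $\delta$ to the end of $\beta'$. Then $f(\delta)=R$.

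To see this, extend both runs by the same work steps $\gamma$ to quiet runs. By (S1) and (S2), $f(\beta'\gamma)=f(\beta\gamma)=R$. Every step of $\beta'\gamma$ after $\delta$ has at least $h$ wrong peers at both ends. Neither form of (S3) lets $f$ change from $\bot$ to $R$ at such a step.

*Without skipping.* We show $f(\alpha_t)=R$ by downward induction, starting from $t=T+1$. Suppose $f(\alpha_{t+1})=R$, and choose a spoiler $X$ disjoint from $V(e_t)$. The runs $\alpha_te_tX$ and $\alpha_tXe_t$ end in the same state, and the first has value $R$. The transfer rule gives $f(\alpha_tX)=R$. Flips cannot change $f$, so $f(\alpha_t)=R$. At $t=0$ this contradicts (S1).

*With skipping.* We show by downward induction that $f(\alpha_tX)=R$ for every spoiler $X$. This holds at $t=T+1$ by (S1) and (S2). Given the claim at $t+1$, the preceding argument yields $f(\alpha_tX)=R$ for one spoiler $X$. If $t=0$, this already contradicts (S1).

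If $t\geq 1$, let $X'=(X\setminus\{p\})\cup\{p'\}$ be another spoiler. The runs $\alpha_tX\,\mathrm{flip}_{p'}$ and $\alpha_tX'\,\mathrm{flip}_p$ have at most $h+1\le c$ flips and end in the same state. The first has value $R$. In the second, the last flip raises the number of wrong peers from $h$ to $h+1$. The transfer rule gives $f(\alpha_tX')=R$. Every spoiler can be reached by such exchanges, which completes the induction.

*Tightness.* For $k=n-1$, visit only peer 1 and broadcast abstractly at that visit. For $k=c$, use the one-pass protocol and broadcast at the last visit. Only peers that have flipped can then be wrong.

For $k=c-1$ with skipping, again use the one-pass protocol. Broadcast at the first step after which the run is quiet, or contains $\mathrm{pub}$ and $c$ flips. The final receivers are determined at that point. There are three cases.

- The step is $\mathrm{pub}$. No peer is wrong.
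- The step is the last visit. Fewer than $c$ flips have occurred, so at most $c-1$ peers are wrong.
- The step is the $c$-th flip. Its peer is right either before or after it, and at most $c-1$ other peers are wrong. ∎

**Proof of Theorem 4.** The map `f2b` first shows $m$ at the forward step after which $m$ is pending nowhere. The run is then quiet, and it remains quiet with the same seen set. This gives (S1) and (S2).

For (S3), consider a peer that has not flipped by that step. If it is unsubscribed, it has appeared in no table and has not received $m$. If it is subscribed, the connectivity assumption joins it to the publisher by a path of subscribers that have not flipped. Each of these has been in its predecessor's table throughout, so each has received and recorded $m$. Thus only peers that have flipped can be wrong, and there are at most $c$ of them.

The last claim is Theorem 3 with $d=\Delta$. ∎

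## 5 Related Work

Kumar and Manolios [1] motivate `broadcast-partial` with one Floodnet trace under one refinement map. They give no lower bound. To our knowledge, neither the trade-off of Theorem 1 nor the error threshold of Theorem 3 was previously known.

Bawa et al. [5] show that a query in a dynamic network cannot in general reflect the hosts present at a single instant. Theorem 1 gives the price of the analogous guarantee for a bounded number of subscription changes, at every error tolerance. Condition (R2) must survive all reorderings of a run. This relates it to the *Definitely* modality of Cooper and Marzullo [6] and, for $k=0$, to the shared global states of Fromentin and Raynal [7]. Those works detect such states in a given computation. Here the protocol must communicate enough to bring one about.

Reordering independent events is a standard lower-bound technique. Chandy and Misra [8] use it to bound the cost of termination detection. Nataf and Moses [9] use it to derive the message chains that linearizable registers require. In shared memory, Sulimany, Cory and Petrank [10] rule out invisible reads for a class of adaptive snapshots. We add the use of optimal paging [3, 4] to schedule the flips, which is what makes our count exact. The flags in our ring protocol come from the termination detector of Dijkstra, Feijen and van Gasteren [11]. Its test for a clean window is an error-tolerant form of double collect [12].

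Abadi and Lamport [13] showed that trace inclusion may need prophecy before it can be proved with a refinement map. For concurrent objects, forward simulation corresponds to strong linearizability [14, 15]. Strong linearizability is impossible for various objects in crash-prone message passing [16] and from various weak primitives [17]. The proof of Theorem 3 belongs to the same tradition of commutation arguments, which goes back to [18]. It assumes no failures, relies instead on one-step subscription changes, and determines how much the specification must be weakened.

## 6 Conclusions and Future Work

We measured how far `broadcast-partial` can be restricted for one message under $c$ one-step subscription changes. Trace refinement can remove it entirely, at a cost of exactly $(n-1)c+1$ packets for $n\ge2$ and $c\ge1$. Simulation refinement of a $d$-local protocol cannot bring the error below $\min(c,n-d)$. This limit also applies to any later protocol in a chain of simulation refinements, as long as it remains $d$-local and keeps subscription changes visible.

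Our proofs have not been mechanized. Other open questions are the exact cost on a given sparse overlay, the cost for randomized protocols that may err, and matching upper bounds when peers also join and leave.
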